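\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\hq}{\hat q}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Separable Homogeneous QCQPs Just Beyond the Rank Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A separable homogeneous quadratically constrained quadratic program (QCQP) with $m$ constraints has an exact semidefinite programming relaxation (SDPR) when at least $m-1$ of its blocks and constraint residuals are forced to be nonzero. This paper asks what happens when $m-1$ is replaced by $m-r$ for a fixed $r$. We show that the problem is NP-hard already for $r=2$, and for $r=3$ over the complex numbers. We then show that, for every fixed $r$, the problem has a randomized approximation scheme, provided that either the blocks have bounded size or the constraints have the sign structure of downlink beamforming. Its running time is polynomial in the input size, the inverse of the additive tolerance, and the inverse of the margin with which the assumption holds. In particular, downlink beamforming, which the SDPR solves in the presence of two shaping constraints, is NP-hard with three and can be approximated arbitrarily well with any fixed number.
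\end{abstract}

\section{Introduction}

Nonconvex quadratically constrained quadratic programs (QCQPs) are NP-hard in general, and many of the known tractable cases are those in which the semidefinite programming relaxation (SDPR) is exact. An important source of such cases is the separable homogeneous QCQP
\begin{equation}\label{eq:QCQP}
\zeta=\inf\Big\{\sum_{q=1}^{\hq}(v^q)^TC^q_0v^q:\ v^q\in\R^{n_q},\ \sum_{q=1}^{\hq}(v^q)^TC^q_kv^q\trianglelefteq_k\delta_k\ (1\le k\le m)\Big\},
\end{equation}
where the $C^q_k$ are symmetric and each $\trianglelefteq_k$ is `$\le$', `$=$' or `$\ge$'. Its SDPR is
\begin{equation}\label{eq:SDPR}
\eta=\inf\Big\{\sum_{q=1}^{\hq}\ip{C^q_0}{V^q}:\ V^q\succeq O,\ \sum_{q=1}^{\hq}\ip{C^q_k}{V^q}\trianglelefteq_k\delta_k\ (1\le k\le m)\Big\},
\end{equation}
and it is called exact if $\eta=\zeta$. In the complex version, the vectors are complex and the matrices are Hermitian.

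Several tractability results for QCQP~\eqref{eq:QCQP} are obtained by counting constraints:
\begin{description}
\item[(a)] If $m$ is fixed and one constraint is ellipsoidal, the problem can be solved to accuracy $\eps$ in time polynomial in the input size and $\log(1/\eps)$ \cite{Bienstock}; see also \cite{Barvinok,GP}.
\item[(b)] If $m\le\hq+1$ and no block of an optimal solution of the SDPR vanishes, the SDPR is exact. In the complex case, $m\le\hq+2$ suffices \cite{HP,Luo}.
\item[(c)] More generally, the real SDPR is exact if, at each of its optimal solutions, at least $m-1$ of the blocks and constraint residuals are nonzero \cite[Theorem 4.4]{KKA}.
\end{description}
Results (b) and (c) assume that the relaxation is solvable, and rest on rank bounds of the type in \cite{Pataki}. Kojima, Kim and Arima \cite{KKA,KKA2} use these QCQPs as building blocks for larger problems with exact SDPRs.

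Much less is known once the count fails. The SDPR can be inexact with one more constraint \cite[Example 5.1]{KKA}, but (a) shows that inexactness does not imply hardness. The standard hardness proofs, such as that for multicast beamforming \cite{SDL}, let $m-\hq$ grow. The beamforming literature accommodates further constraints by changing the transmission scheme so that solutions of higher rank can be used \cite{Law,REEL}. Bounds of Shapley--Folkman type \cite{UB} limit the relaxation gap, but give no means of closing it. We therefore ask: \emph{how hard is QCQP~\eqref{eq:QCQP} when the number of blocks is arbitrary and the count in (b) or (c) fails by a constant?}

More precisely, for a positive integer $r$, consider the following condition.
\begin{description}
\item[(A$_r$)] At every feasible solution of SDPR~\eqref{eq:SDPR}, at least $m-r$ of the blocks $V^q$ $(1\le q\le\hq)$ and the residuals $\delta_k-\sum_q\ip{C^q_k}{V^q}$ $(1\le k\le m)$ are nonzero.
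\end{description}
We say that (A$_r$) holds \emph{with margin} $\rho>0$ if it holds for every right-hand side $\delta'$ with $\|\delta'-\delta\|_\infty\le\rho$. We say that the QCQP has \emph{interference structure} if
\begin{equation}\label{eq:interference}
C^q_k\preceq O\ \ (q\ne k),\qquad \trianglelefteq_k\ \in\{=,\ge\},\qquad \delta_k>0\qquad(1\le k\le\hq).
\end{equation}
The matrices $C^k_k$, the objective and the remaining $m-\hq$ constraints are arbitrary. Under \eqref{eq:interference}, the $k$th constraint forces $V^k\ne O$. Hence (A$_r$) holds for $r=m-\hq$, with any margin smaller than $\min_{k\le\hq}\delta_k$. A point is \emph{$\eps$-feasible} if it violates each constraint by at most $\eps$.

The first theorem shows that the bounds in (b) and (c) are also the thresholds for computational hardness.

\begin{theorem}\label{thm:hard}
Fix a rational $\omega\in(0,1)$. Let $r=2$ in the real case and $r=3$ in the complex case. It is NP-hard to decide whether QCQP~\eqref{eq:QCQP} is feasible, even when
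\begin{description}
\item[(i)] it has interference structure, $m=\hq+r$, all constraints are equalities, and $n_q=2$ for every $q$;
\item[(ii)] $C^k_k=I$ and $\delta_k\in[1/2,3/2]$ for $k\le\hq$, and the matrices $C^q_k$ $(k\le\hq,\ q\ne k)$ are diagonal, with norms summing to at most $\omega$;
\item[(iii)] the objective is zero and SDPR~\eqref{eq:SDPR} is feasible.
\end{description}
The reduction also computes a rational $\eps_0>0$ such that the instance, if infeasible, has no $\eps_0$-feasible point.
\end{theorem}

By (iii), it is also NP-hard to decide whether the SDPR of such an instance is exact. The second theorem shows that the hardness is confined to high accuracy. Call QCQP~\eqref{eq:QCQP} \emph{normalized} if $\|C^q_k\|\le1$ and $|\delta_k|\le1$ for all indices, and it has an optimal solution with $\sum_q\|v^q\|^2\le1$.

\begin{theorem}\label{thm:scheme}
Fix positive integers $r$ and $d$. Let a normalized real or complex QCQP~\eqref{eq:QCQP} with rational data and rationals $\rho,\eps\in(0,1)$ be given. Assume that either
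\begin{description}
\item[(I)] condition {\rm(A$_r$)} holds with margin $\rho$, and $n_q\le d$ for every $q$; or
\item[(II)] the QCQP has interference structure, $m=\hq+r$, and $\delta_k>\rho$ for $k\le\hq$, the block sizes being arbitrary.
\end{description}
Then a randomized algorithm, running in time polynomial in the input size, $1/\rho$ and $1/\eps$, returns with probability at least $1/2$ an $\eps$-feasible point with objective value at most $\zeta+\eps$.
\end{theorem}

\begin{remark}
The success probability can be amplified by repetition. The dependence on $1/\eps$ cannot be improved to a polynomial in $\log(1/\eps)$ unless $\mathrm{NP}=\mathrm{RP}$. Indeed, after $\delta$ is divided by $4\hq^2$, the feasible instances constructed for Theorem~\ref{thm:hard} are normalized and satisfy both (I) and (II) with $\rho=1/(16\hq^2)$.
\end{remark}

Interference structure arises in single-cell downlink beamforming \cite{BO,HP}:
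\begin{equation}\label{eq:BF}
\begin{array}{ll}
\text{minimize}&\sum_{q=1}^{\hq}\|w_q\|^2\\[3pt]
\text{subject to}&\beta_k^{-1}w_k^*R_kw_k-\sum_{q\ne k}w_q^*R_kw_q\ge\sigma_k\quad(1\le k\le\hq),\\[3pt]
&\sum_{q=1}^{\hq}w_q^*T_kw_q\le\pi_k\quad(1\le k\le r).
\end{array}
\end{equation}
Here the $w_q$ are complex vectors, $R_k,T_k\succeq O$, and $\beta_k,\sigma_k,\pi_k>0$. The first $\hq$ constraints prescribe the signal-to-interference-plus-noise ratios (SINRs) of users with channel covariances $R_k$. The last $r$ are called shaping constraints. Result (b) covers $r\le2$.

\begin{corollary}\label{cor:BF}
{\rm(i)} For $r=3$, it is NP-hard to decide whether the optimal value of \eqref{eq:BF} is at most a given rational number, even for feasible instances with diagonal $R_k$, $\beta_k=1$ and $T_k\succ O$.

{\rm(ii)} Fix $r$, and let $\eps\in(0,1)$. Suppose that a finite upper bound $P$ on the optimal value is given, together with a number $\kappa\ge1$ that bounds all $P\|R_k\|(1+\beta_k^{-1})/\sigma_k$ and $P\|T_k\|/\pi_k$. In time polynomial in the input size, $\kappa$ and $1/\eps$, one can find with probability at least $1/2$ a point that satisfies the SINR constraints exactly, and that exceeds the optimal value and each bound $\pi_k$ by a factor of at most $1+\eps$.
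\end{corollary}

The main contribution of this paper is this pair of matching results. To our knowledge, neither hardness nor an approximation scheme was known for a fixed $r$ beyond the rank bound and an arbitrary number of blocks.

The proofs draw on several earlier ideas. Quadratic programming with one negative eigenvalue is NP-hard over general polytopes \cite{PV,Matsui}, and even over the simplex \cite{StQP}. Condition (i) calls for a polytope with one equation per nonvanishing block, and we construct one by deforming a cube in the manner of \cite{KM,Gaertner}. The proof of Theorem~\ref{thm:scheme} uses a randomly perturbed quadratic penalty, as in \cite{BBJN}, and an isolation argument in the spirit of \cite{MVV}. Bounding the negative eigenvalues of a Lagrangian by the number of constraints is classical; see, e.g., \cite{Yuan}. Here we show that each nonzero block cancels one constraint in this count. As a result, all but $r$ blocks have a spectral gap and can be recovered by convex optimization.

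Section~\ref{sec:prelim} fixes notation and states the results that we use. Sections~\ref{sec:hard} and~\ref{sec:scheme} prove Theorems~\ref{thm:hard} and~\ref{thm:scheme}. Section~\ref{sec:examples} gives two examples, the first of which proves Corollary~\ref{cor:BF}, and Section~\ref{sec:conclusion} lists the questions that remain open.

\section{Notation and preliminaries}\label{sec:prelim}

We regard $V=(V^1,\ldots,V^{\hq})$ as a block-diagonal matrix of order $N=\sum_qn_q$. For $v=(v^1,\ldots,v^{\hq})$, let
\[
[v]=\big(v^q(v^q)^T\big)_{q=1}^{\hq},\qquad \cA V=\Big(\sum_{q=1}^{\hq}\ip{C^q_k}{V^q}\Big)_{k=1}^m .
\]
A tuple defined only on some of the blocks is extended by zero. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius and trace norms are denoted by $\|\cdot\|_F$ and $\|\cdot\|_*$.

\begin{fact}[{\cite[Theorem 1.3]{Bienstock}}]\label{fact:B}
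Consider a fixed number of quadratic inequalities with rational data, at least one of them strictly convex. In time polynomial in the input size and $\log(1/\eps)$, one can either prove that the system is infeasible or compute an $\eps$-feasible point.
\end{fact}

\begin{fact}[{\cite[Chapter 6]{BP}}]\label{fact:M}
If a square matrix $Z$ has nonpositive off-diagonal entries and $Zp>0$ for some vector $p>0$, then $Z$ is nonsingular and $Z^{-1}$ is entrywise nonnegative.
\end{fact}

We also use the ellipsoid method \cite{GLS} to minimize explicit convex Lipschitz functions over $\{V\succeq O:\tr V\le c\}$, to a prescribed additive accuracy and in polynomial time. Square roots and spectral decompositions are computed approximately, also in polynomial time.

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

We reduce from the NP-complete problem of deciding whether a graph with vertex set $\{1,\ldots,n\}$ and edge set $E$ has a cut with at least $K$ edges, where $1\le K\le|E|$ \cite{GJS}. Let
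\[
H(x)=2\sum_{\{i,j\}\in E}x_ix_j,\qquad H_{\min}=\min_{s\in\{-1,1\}^n}H(s),\qquad\theta=2|E|-4K+2 .
\]
If such a cut exists, then $H_{\min}\le\theta-2$. Otherwise $H_{\min}\ge\theta+2$. Note that $|\theta|\le n^2$.

\subsection{A deformed cube}

Let $L=\lceil100n^2/\omega\rceil$, $\alpha=L^{-n-1}$ and $\ell_0=0$. For $1\le j\le n$, define the affine functions
\[
a_j(x)=\sum_{i<j,\ \{i,j\}\in E}x_i,\qquad \ell_j(x)=L^jx_j-L^{-j}a_j(x),\qquad p_j(x)=1+L^{-j}\ell_{j-1}(x).
\]
Also define
\[
b(x)=\sum_{j=1}^nL^{2j}(2p_j(x)-1),\qquad p_{n+1}(x)=1+\alpha^2(b(x)-\theta),\qquad\Gamma(x)=b(x)-\ell_n(x)^2 .
\]
For an affine function $g$, let $\mu(g)$ be the sum of the absolute values of the coefficients of its linear part. Each $p_j$ depends only on $x_1,\ldots,x_{j-1}$, and
\begin{equation}\label{eq:coeff}
\begin{gathered}
\mu(p_j)\le2/L\ \ (j\le n+1),\qquad\mu(\alpha\ell_n)\le2/L,\\
p_j(0)=1\ \ (j\le n),\qquad1\le p_{n+1}(0)\le1+3/L^2 .
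\end{gathered}
\end{equation}
The deformed cube is the polytope $\Pi=\{x\in\R^n:|x_j|\le p_j(x)\ (1\le j\le n)\}$.

For $j\le n$ we have
\[
L^{2j}p_j^2=L^{2j}(2p_j-1)+\ell_{j-1}^2,\qquad \ell_j^2=L^{2j}x_j^2-2x_ja_j+L^{-2j}a_j^2 .
\]
Summing over $j$ gives the identity
\begin{equation}\label{eq:identity}
\Gamma(x)=\sum_{j=1}^nL^{2j}\big(p_j(x)^2-x_j^2\big)+H(x)-\sum_{j=1}^nL^{-2j}a_j(x)^2 .
\end{equation}
Thus $\Gamma$ contains only one square, but nearly equals $H$ at the vertices of $\Pi$.

\begin{lemma}\label{lem:cube}
{\rm(i)} If $|x_j|\le p_j(x)+\alpha^2$ for $1\le j\le n$, then $\|x\|_\infty\le2$ and $\Gamma(x)\ge H_{\min}-1$.

{\rm(ii)} Some $x\in\Pi$ satisfies $\Gamma(x)\le H_{\min}+1$.
\end{lemma}

\begin{proof}
(i) By \eqref{eq:coeff} and induction, $|p_j(x)-1|\le4/L$ and $|x_j|\le1+5/L\le2$. Hence $p_j^2-x_j^2\ge-3\alpha^2$, and the first sum in \eqref{eq:identity} is at least $-6/L^2$. The last sum is at most $8n^2/L^2$. Let $x'$ be the projection of $x$ onto $[-1,1]^n$. Then $|H(x)-H(x')|\le15n^2/L$, and $H(x')\ge H_{\min}$ because $H$ is affine in each variable. The three errors add up to less than $1$.

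(ii) Let $s$ attain $H_{\min}$, and set $x_j=s_jp_j(x)$ recursively. Then $|x_j-s_j|\le4/L$ and $x\in\Pi$. The first sum in \eqref{eq:identity} vanishes, so $\Gamma(x)\le H(x)\le H_{\min}+15n^2/L$.
\end{proof}

The next lemma provides the signs required in \eqref{eq:interference}. Let $s_i^\pm(x)=(p_i(x)\pm x_i)/2$.

\begin{lemma}\label{lem:signs}
For $1\le j\le n+1$, one can compute in polynomial time rationals $\delta_j\in[1/2,3/2]$ and $d^\pm_{ji}\ge0$ such that, identically in $x$,
\[
p_j=\delta_j+\sum_{i<j}(d^+_{ji}s_i^++d^-_{ji}s_i^-),\qquad\text{and}\qquad\sum_{i<j}(d^+_{ji}+d^-_{ji})\le8/L .
\]
\end{lemma}

\begin{proof}
Let $g$ be affine in $x_1,\ldots,x_i$, with coefficient $c$ on $x_i$. Then $g=2|c|s_i^\pm+g'$, where the sign is that of $c$ and $g'=g-cx_i-|c|p_i$. The function $g'$ depends only on $x_1,\ldots,x_{i-1}$. By \eqref{eq:coeff}, $\mu(g')\le\mu(g)-|c|/2$ and $g'(0)=g(0)-|c|$.

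Apply this step for $i=j-1,\ldots,1$, starting from $g=p_j$. The numbers $|c|$ that occur sum to at most $2\mu(p_j)\le4/L$, which gives both bounds. They have a common denominator $L^{O(n^2)}$, so their encoding lengths are polynomial.
\end{proof}

\subsection{The QCQP instance}

Let $\hq=n+1$, and let all blocks have size two. Write $x_i=|v^i_1|^2-|v^i_2|^2$ for $i\le n$, $z=v^{n+1}$, and $D^{ji}=\diag(d^+_{ji},d^-_{ji})$. The objective is zero, and the constraints are
\begin{gather}
\|v^j\|^2-\sum_{i<j}(v^i)^*D^{ji}v^i=\delta_j\qquad(1\le j\le n+1),\label{eq:main}\\
|z_1|^2=1,\qquad\operatorname{Re}(z_1\bar z_2)-\alpha\ell_n(x)=0,\qquad\operatorname{Im}(z_1\bar z_2)=0.\label{eq:extra}
\end{gather}
The last equation is omitted in the real case. Since $\ell_n$ is linear, all left-hand sides are separable and homogeneous. Properties (i) and (ii) follow from Lemma~\ref{lem:signs} and $8n/L\le\omega$. The matrices $V^j=I/2$ $(j\le n)$ and $V^{n+1}=\diag(1,p_{n+1}(0)-1)$ are feasible for the SDPR, which gives (iii).

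Let $e_j=\|v^j\|^2-p_j(x)$. For $i\le n$, we have $|v^i_1|^2=s_i^+(x)+e_i/2$ and $|v^i_2|^2=s_i^-(x)+e_i/2$. Therefore the difference between the two sides of \eqref{eq:main} is
\begin{equation}\label{eq:error}
e_j-\frac12\sum_{i<j}(d^+_{ji}+d^-_{ji})e_i .
\end{equation}

Suppose that a cut with at least $K$ edges exists. By Lemma~\ref{lem:cube}(ii), $\Gamma$ takes a value below $\theta$ on $\Pi$. Also $0\in\Pi$ and $\Gamma(0)\ge L^2>\theta$. Hence $\Gamma(x)=\theta$ for some $x\in\Pi$. Put
\[
v^j=\Big(\sqrt{s_j^+(x)},\sqrt{s_j^-(x)}\Big)\quad(j\le n),\qquad z=(1,\alpha\ell_n(x)).
\]
Then \eqref{eq:extra} holds and every $e_j$ vanishes, so the QCQP is feasible.

Conversely, let $\eps_0=\alpha^2/100$, and suppose that $v$ is $\eps_0$-feasible. By \eqref{eq:error} and induction, $|e_j|\le2\eps_0$ for all $j$. Thus $|x_j|\le\|v^j\|^2\le p_j(x)+\alpha^2$, and Lemma~\ref{lem:cube}(i) applies. By \eqref{eq:coeff}, both $|\alpha^2(b(x)-\theta)|$ and $|\alpha\ell_n(x)|$ are at most $1/2$. Moreover,
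\[
\big||z_1|^2-1\big|\le\eps_0,\quad\big||z_2|^2-\alpha^2(b(x)-\theta)\big|\le3\eps_0,\quad\big||z_1\bar z_2|^2-\alpha^2\ell_n(x)^2\big|\le2\eps_0 .
\]
The equality $|z_1|^2|z_2|^2=|z_1\bar z_2|^2$ now gives $\alpha^2|\Gamma(x)-\theta|\le6\eps_0$. Hence $H_{\min}\le\Gamma(x)+1<\theta+2$, and a cut with at least $K$ edges exists. \qed

\section{Proof of Theorem~\ref{thm:scheme}}\label{sec:scheme}

Section~\ref{sec:reduction} reduces the problem to a system of equations. Section~\ref{sec:gap} shows that this system has an approximate solution with at most $r$ exceptional blocks. Sections~\ref{sec:bounded} and~\ref{sec:structured} use this solution to obtain algorithms under Assumptions (I) and (II), respectively.

\subsection{Reduction to a system of equations}\label{sec:reduction}

A complex instance becomes a real one when real and imaginary parts are separated. This doubles the block sizes. The other assumptions are preserved, because a rank-one decomposition of a real positive semidefinite block yields a Hermitian one with the same trace and the same constraint values.

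Let $\gamma$ range over a grid of mesh at most $\eps/2$ in $[-1,1]$ that contains $1$, and add the constraint that the objective is at most $\gamma$. One of these values lies in $[\zeta,\zeta+\eps/2]$. It suffices to find an $(\eps/2)$-feasible point for that value, since we can return the best $\eps$-feasible point found over the whole grid.

Turn each inequality into an equation by a squared slack variable. Under (I), each slack variable forms a new block of size one. Under (II), the slack variable of the $k$th constraint is appended to block $\min\{k,\hq\}$, which preserves \eqref{eq:interference}. Each slack has square at most $2$ at the optimal solution in the unit ball. Finally, rescale the variables and the equations by factors polynomial in $m$.

These steps increase $m$ and $r$ by one and decrease $\rho$ and $\eps$ by polynomial factors. Keeping the same symbols, we may assume the following.
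\begin{description}
\item[(P1)] $\|\cA W\|\le\|W\|_*$ for all $W$. Equivalently, $\|\cA^*y\|\le\|y\|$ for all $y$.
\item[(P2)] $\cA[v]=\delta$ for some $v$ with $\|v\|\le1$.
\item[(P3)] Every $V\succeq O$ with $\|\cA V-\delta\|\le\rho$ has at least $m-r$ nonzero blocks.
\end{description}
Under (II), we still have $m=\hq+r$ and $\delta_k>\rho$ for $k\le\hq$. The task is to find $v$ with $\|\cA[v]-\delta\|_\infty\le\eps$.

\subsection{A spectral gap in all but $r$ blocks}\label{sec:gap}

Let $B$ be the least power of two with $B\ge\max\{100,N,m,1/\rho,1/\eps\}$. Set
\[
M=B^6,\qquad\nu=B^{-9},\qquad J=B^{65},\qquad\tau=1/(4BJ).
\]
We make no attempt to optimize the exponents. Choose a number $g_e$ for every position $e$ on or above the diagonal of a block, and a number $t_q$ for every block, all independently and uniformly from $\{\tau,2\tau,\ldots,J\tau\}$. Define the symmetric block-diagonal matrix $G$ and the convex function $\psi$ by
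\[
\ip GV=\sum_eg_eV_e+\sum_qt_q\tr V^q,\qquad\psi(V)=\ip{I+G}{V}+M\|\cA V-\delta\|^2 .
\]
Then $\|G\|\le1/2$.

Let $\bar v$ minimize $\psi([v])$ over $\|v\|\le2$, and put $\bar V=[\bar v]$ and $\phi=\psi(\bar V)$. The point $\bar v$ is used only in the analysis. By (P2), $\phi\le3/2$. With $y=2M(\cA\bar V-\delta)$, it follows that
\begin{equation}\label{eq:bounds}
\|\bar v\|^2\le3,\qquad\|\cA\bar V-\delta\|\le2B^{-3},\qquad\|y\|\le3B^3 .
\end{equation}
Let $S=I+G+\cA^*y$ be the gradient of $\psi$ at $\bar V$. Since $\bar v$ lies in the interior of the ball, $S^q\bar v^q=0$ for every $q$. As $\psi$ is quadratic,
\begin{equation}\label{eq:expand}
\psi(V)=\phi+\ip SV+M\|\cA(V-\bar V)\|^2\qquad\text{for every }V .
\end{equation}

\begin{lemma}\label{lem:random}
With probability at least $1/2$, every minimizer $\bar v$ has the following properties.
\begin{description}
\item[(i)] For each $q$, either $\|\bar v^q\|^2>\nu$, or $\bar v^q=0$ and $S^q\succeq\nu I$.
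\item[(ii)] If $\|v\|\le2$ and $\psi([v])\le\phi+\tau^2$, then $\|[v]-\bar V\|_F<B^6\tau$.
\end{description}
\end{lemma}

\begin{proof}
(i) Fix $q$ and all random numbers except $t=t_q$, and write $\psi_t$ and $\phi_t$. Call $t$ bad if some minimizer has $\|\bar v^q\|^2\le\nu$ and $\lambda_{\min}(S^q)\le\nu$. If $t$ is not bad, then (i) holds for $q$, because $S^q\bar v^q=0$.

Let $t$ and $t-s$ both be bad, with $s>0$. Evaluating $\psi_t$ at the bad minimizer for $t-s$ gives $\phi_{t-s}\ge\phi_t-s\nu$. At the bad minimizer for $t$, there is a unit vector $u$ with $\bar v^q\in\R u$ and $u^TS^qu\le\nu$. Adding $2\nu uu^T$ to $\bar V^q$ leaves this block of rank one and the total trace below $4$. By \eqref{eq:expand} and (P1),
\[
\phi_{t-s}\le\phi_t+2\nu^2+4M\nu^2-2s\nu .
\]
Hence $s\le6M\nu$, and $t_q$ is bad with probability at most $24BM\nu+1/J$. There are at most $B$ blocks, so (i) fails with probability at most $24/B+B/J\le1/4$.

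(ii) Now regard $\phi$ as a function of a single real parameter $g_e$. It is concave and $4$-Lipschitz, being a minimum of affine functions with slopes in $[-4,4]$. Let
\[
\Delta_e=2\phi(g_e)-\phi(g_e+\tau)-\phi(g_e-\tau)\ge0 .
\]
The sum of $\Delta_e$ over the $J$ possible values of $g_e$ telescopes and is at most $8\tau$. Thus the expectation of $\Delta_e$ is at most $8\tau/J=32B\tau^2$. There are at most $B^2$ positions. By Markov's inequality, with probability at least $3/4$ we have $\Delta_e\le128B^3\tau^2$ for all $e$.

Let $v$ be as in (ii). Bound one of $\phi(g_e\pm\tau)$ from above using $v$, and the other using $\bar v$. The better of the two choices gives $\Delta_e\ge\tau|[v]_e-\bar V_e|-\tau^2$. Hence every entry of $[v]-\bar V$ is at most $129B^3\tau$ in absolute value, and $\|[v]-\bar V\|_F\le129B^4\tau<B^6\tau$.
\end{proof}

From now on, assume that the conclusions of Lemma~\ref{lem:random} hold. Let $U^q$ be the orthogonal projector onto the span of $\bar v^q$, with $U^q=O$ if $\bar v^q=0$.

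\begin{lemma}\label{lem:gap}
All but at most $r$ blocks satisfy
\begin{equation}\label{eq:gap}
S^q\succeq B^{-25}(I-U^q).
\end{equation}
\end{lemma}

\begin{proof}
Let $Q=\{q:\bar v^q\ne0\}$. By (P3) and \eqref{eq:bounds}, $|Q|\ge m-r$. Let $Z$ be the matrix with columns $\cA\bar V^q$ $(q\in Q)$. We first show that
\begin{equation}\label{eq:injective}
\|Za\|\ge B^{-18}\|a\|_\infty\qquad\text{for every }a\in\R^Q .
\end{equation}
Let $\|a\|_\infty=1$ and $t=B^{15}\tau$. Put $v^q=\sqrt{1+ta_q}\,\bar v^q$ for $q\in Q$, and $v^q=0$ otherwise. Then $\|v\|\le2$, and $\|[v]-\bar V\|_F\ge t\nu=B^6\tau$ by Lemma~\ref{lem:random}(i). Lemma~\ref{lem:random}(ii) and \eqref{eq:expand} give $\tau^2<\psi([v])-\phi=Mt^2\|Za\|^2$. This proves \eqref{eq:injective}.

Blocks outside $Q$ satisfy \eqref{eq:gap} by Lemma~\ref{lem:random}(i). Suppose that \eqref{eq:gap} fails on a set $Q'\subseteq Q$ of $r+1$ blocks. Since $S^q\bar v^q=0$, each $q\in Q'$ has a unit vector $h^q\perp\bar v^q$ with $(h^q)^TS^qh^q<B^{-25}$. As $|Q|+|Q'|>m$, there is a nontrivial linear relation
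\begin{equation}\label{eq:relation}
2Za+\sum_{q\in Q'}c_q\,\cA\big(\bar v^q(h^q)^T+h^q(\bar v^q)^T\big)=0 .
\end{equation}
By \eqref{eq:injective}, $c\ne0$, so we may take $\|c\|=1$. Then (P1) gives $\|Za\|\le\sum_q|c_q|\|\bar v^q\|\le2$, and hence $\|a\|_\infty\le2B^{18}$.

Define $z^q=a_q\bar v^q+c_qh^q$, where undefined terms are zero. Then $\|z\|\le B^{19}$. Now let $t=B^{12}\tau$ and $v=\bar v+tz$, so that $\|v\|\le2$ and $t\|a\|_\infty\le1/2$. By \eqref{eq:relation}, $\cA([v]-\bar V)=t^2\cA[z]$. Since $S^q\bar v^q=0$, we also have $\ip S{[v]}=t^2\sum_{q\in Q'}c_q^2(h^q)^TS^qh^q$. Therefore, by \eqref{eq:expand},
\[
\psi([v])-\phi\le t^2B^{-25}+Mt^4\|z\|^4\le B^{-1}\tau^2+B^{130}\tau^4\le\tau^2 .
\]
On the other hand, for $q\in Q'$ and $u^q=\bar v^q/\|\bar v^q\|$,
\[
(u^q)^T\big(v^q(v^q)^T-\bar V^q\big)h^q=(1+ta_q)\|\bar v^q\|\,tc_q .
\]
Hence $\|[v]-\bar V\|_F\ge t\sqrt\nu/2\ge B^6\tau$. This contradicts Lemma~\ref{lem:random}(ii).
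\end{proof}

Let $X$ be the set of blocks that violate \eqref{eq:gap}, let $Y$ be the set of the other blocks, and put $\xi=B^{-40}$. Each algorithm below guesses $X$ and a bounded number of real parameters, by enumerating polynomially many possibilities. A guess is discarded if one of the subsequent steps cannot be carried out, and each resulting point is tested by substitution. It therefore suffices to analyze a correct guess.

\subsection{Blocks of bounded size}\label{sec:bounded}

Assume (I). The vector $\bar v^X=(\bar v^q)_{q\in X}$ has bounded dimension and norm at most $\sqrt3$. Guess a rational vector $x$ with $\|x-\bar v^X\|\le\xi$. Minimize the convex function $\psi([x]+W)$ over
\[
W=(W^q)_{q\in Y}\succeq O,\qquad\tr W\le3,
\]
to within $\xi$, and let $\widehat W$ be the result.

Compare $\widehat W$ with the feasible point $(\bar V^q)_{q\in Y}$ by means of \eqref{eq:expand}. The terms $\ip S{[x]}$ cancel, and $\|[x]-[\bar v^X]\|_*\le4\xi$. Thus
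\[
\ip S{\widehat W}+M\|\cA([x]+\widehat W-\bar V)\|^2\le16M\xi^2+\xi\le2\xi .
\]
Both terms on the left are nonnegative by \eqref{eq:gap}. Moreover,
\[
\sum_{q\in Y}\big(\tr\widehat W^q-\lambda_{\max}(\widehat W^q)\big)\le\sum_{q\in Y}\ip{I-U^q}{\widehat W^q}\le2B^{25}\xi .
\]
Replace each $\widehat W^q$ by the leading term of its spectral decomposition. Together with $x$, this gives a point $v$ with
\[
\|\cA[v]-\delta\|\le2B^{-3}+\sqrt{2\xi/M}+2B^{25}\xi\le\eps/2 .
\]
The remaining $\eps/2$ absorbs the numerical error in the decomposition. This proves the theorem under (I).

\subsection{Blocks of arbitrary size with interference structure}\label{sec:structured}

Assume (II). Now $\bar v^X$ may have large dimension, so we guess multipliers instead. Every $\bar v^q$ is nonzero, by (P3). We identify $k\in Y$ with the $k$th constraint, and write $\cA_Y$, $\delta_Y$ and $y_Y$ for the corresponding components. At most $2r$ constraints lie outside $Y$.

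\medskip\noindent
\emph{Step 1: the directions of the blocks in $Y$.}
Using \eqref{eq:bounds}, guess $(\hat y_k)_{k\notin Y}$ within Euclidean distance $\xi$ of $(y_k)_{k\notin Y}$. Minimize the convex function
\[
f(W)=\sum_{q\in Y}\Big\langle I+G^q+\sum_{k\notin Y}\hat y_kC^q_k,\ W^q\Big\rangle+4B^3\|\cA_YW-\delta_Y\|
\]
over $W=(W^q)_{q\in Y}\succeq O$ with $\tr W\le6$, to within $\xi$. Let $\widehat W$ be the result. By (P1), the first term of $f$ differs from $\ip SW-y_Y^T\cA_YW$ by at most $6\xi$. Since $\|y\|\le3B^3$,
\begin{equation}\label{eq:flower}
f(W)\ge\ip SW+B^3\|\cA_YW-\delta_Y\|-y_Y^T\delta_Y-6\xi .
\end{equation}

By \eqref{eq:interference}, the matrix $Z_Y=(\ip{C^q_k}{\bar V^q})_{k,q\in Y}$ has nonpositive off-diagonal entries, and the blocks in $X$ contribute nonpositively to the constraints in $Y$. Hence \eqref{eq:bounds} gives $Z_Y\mathbf 1\ge\delta_Y/2>0$. By Fact~\ref{fact:M}, the entries of $a=Z_Y^{-1}\delta_Y$ lie in $[0,2]$. The point $W^\circ=(a_q\bar V^q)_{q\in Y}$ thus has trace at most $6$, and satisfies $\cA_YW^\circ=\delta_Y$ and $\ip S{W^\circ}=0$. Therefore $f(W^\circ)\le-y_Y^T\delta_Y+6\xi$, and \eqref{eq:flower} yields
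\[
\ip S{\widehat W}+B^3\|\cA_Y\widehat W-\delta_Y\|\le13\xi .
\]

Let $q\in Y$. By \eqref{eq:interference} and (P1), $\tr\widehat W^q\ge\ip{C^q_q}{\widehat W^q}\ge\delta_q-13\xi\ge1/(2B)$. Then \eqref{eq:gap} gives
\[
\ip{U^q}{\widehat W^q}\big/\tr\widehat W^q\ge1-26B^{26}\xi\ge1-B^{-13}.
\]
So the eigenvalues of $\widehat W^q/\tr\widehat W^q$ other than the largest sum to at most $B^{-13}$, and its leading unit eigenvector $u$ satisfies $u^TU^qu\ge1-2B^{-13}$. Since $\|uu^T-U^q\|_*=2(1-u^TU^qu)^{1/2}$, we can compute rational vectors $\hat u^q$ with
\begin{equation}\label{eq:directions}
\|\hat u^q(\hat u^q)^T-U^q\|_*\le B^{-4}\qquad(q\in Y).
\end{equation}

\medskip\noindent
\emph{Step 2: elimination of the blocks in $Y$.}
For $x=(x^q)_{q\in X}$ and $p\in\R^Y$, let $V(x,p)$ have the blocks $x^q(x^q)^T$ on $X$ and $p_q\hat u^q(\hat u^q)^T$ on $Y$. Put $\bar p_q=\|\bar v^q\|^2$ and $e=\cA V(\bar v^X,\bar p)-\delta$. By \eqref{eq:bounds} and \eqref{eq:directions}, $\|e\|\le3B^{-3}$.

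The known matrix $\widehat Z=((\hat u^q)^TC^q_k\hat u^q)_{k,q\in Y}$ has nonpositive off-diagonal entries, and $\widehat Z\bar p\ge\delta_Y+e_Y\ge\mathbf 1/(2B)$. By Fact~\ref{fact:M}, $\widehat Z^{-1}\ge0$ and $\widehat Z^{-1}\mathbf 1\le2B\bar p$. Define
\[
p(x)=\widehat Z^{-1}(\delta_Y-\cA_Y[x]).
\]
By \eqref{eq:interference}, $\cA_Y[x]\le0$. Hence, for \emph{every} $x$, we have $p(x)\ge0$, and $V(x,p(x))$ satisfies all constraints in $Y$ exactly.

Since $p(\bar v^X)-\bar p=-\widehat Z^{-1}e_Y$, we have $\sum_q|p_q(\bar v^X)-\bar p_q|\le6B\|e\|$. Consequently,
\[
\|\cA V(\bar v^X,p(\bar v^X))-\delta\|\le7B\|e\|\le21B^{-2}\le\eps/4 .
\]
Thus $x=\bar v^X$ solves the system
\[
\|x\|^2\le3,\qquad-\eps/4\le\big(\cA V(x,p(x))-\delta\big)_k\le\eps/4\quad(k\notin Y).
\]
It consists of at most $4r+1$ quadratic inequalities in $x$, and the first is strictly convex. Fact~\ref{fact:B} provides an $(\eps/4)$-feasible $x$ in polynomial time. (If $X$ is empty, there is nothing to solve.) Set $v^q=x^q$ for $q\in X$ and $v^q=\sqrt{p_q(x)}\,\hat u^q$ for $q\in Y$. Then $\|\cA[v]-\delta\|_\infty\le\eps/2$, and rounding the square roots completes the proof under (II). \qed

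\section{Examples}\label{sec:examples}

The first example applies both theorems to beamforming. The second shows why (A$_r$) is imposed on all feasible solutions of the SDPR, whereas (c) concerns only optimal ones.

\begin{example}[Proof of Corollary~\ref{cor:BF}]
(i) Take the complex instance \eqref{eq:main}--\eqref{eq:extra} with $\omega=1/4$. Write $\mathbb C^{2\hq}=E_1\oplus\cdots\oplus E_{\hq}$, where $E_q$ is the coordinate plane of the $q$th block. Let $R_k$ be the diagonal matrix that equals $I$ on $E_k$, $D^{kq}$ on $E_q$ for $q<k$, and $O$ elsewhere. Put
\[
\beta_k=1,\qquad\sigma_k=\delta_k,\qquad\sigma=\sum_k\sigma_k,\qquad T=2I-\sum_kR_k\succeq\tfrac34I .
\]
The sum of the SINR constraints is
\[
\sum_qw_q^*Tw_q-2\sum_qw_q^*(I-R_q)w_q\ge\sigma .
\]
The matrix $I-R_q$ is positive semidefinite with kernel $E_q$. Hence the SINR constraints imply $\sum_qw_q^*Tw_q\ge\sigma$. Equality holds if and only if $w_q\in E_q$ for all $q$ and the vectors $v^q=w_q$ satisfy \eqref{eq:main}.

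For $w_q\in E_q$, write the three equations \eqref{eq:extra}, in order, as $\sum_qw_q^*F_kw_q=\varphi_k$ $(k=0,1,2)$, where $F_k$ is block diagonal and $\|F_k\|\le1$. Let $F_3=-F_0-F_1-F_2$ and $\varphi_3=-1$, and define
\[
T_k=T+\tfrac{21}{100}F_k\succ O,\qquad\pi_k=\sigma+\tfrac{21}{100}\varphi_k>0\qquad(0\le k\le3).
\]
The average of the four inequalities $\sum_qw_q^*T_kw_q\le\pi_k$ is $\sum_qw_q^*Tw_q\le\sigma$. If they hold together with the SINR constraints, then all of them are tight. Thus they hold together with the SINR constraints if and only if $w_q\in E_q$ for all $q$ and \eqref{eq:main}--\eqref{eq:extra} are satisfied.

Now substitute $T_0^{-1/2}w_q$ for $w_q$. The inequality for $k=0$ becomes $\sum_q\|w_q\|^2\le\pi_0$. The data remain rational, because all matrices are diagonal outside $E_{\hq}$ and $T_0=\diag((11/10)^2,1)$ on $E_{\hq}$. We obtain an instance of \eqref{eq:BF} with $r=3$ whose optimal value is at most $\pi_0$ if and only if \eqref{eq:main}--\eqref{eq:extra} is feasible. This instance is always feasible: the solution of \eqref{eq:main} with $x=0$ and $z=(\sqrt{p_{n+1}(0)},0)$ satisfies the inequalities for $k=1,2,3$.

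(ii) Increasing $P$ and $\kappa$ by a factor of at most $4$, assume that $\sqrt P$ is rational. Substitute $w_q=\sqrt P\,v^q$, divide the objective by $P$, and divide each constraint by $\kappa$ times its right-hand side. The resulting QCQP is normalized, all its right-hand sides equal $1/\kappa$, and its optimal value is at least $1/\kappa$. Apply Theorem~\ref{thm:scheme} under (II), with $\rho=1/(2\kappa)$ and tolerance $\eps/(10\kappa)$. All relative errors are then at most $\eps/10$. Multiply the output by a rational $c$ with $1+\eps/5\le c^2\le1+\eps/2$. This restores the SINR constraints, and the other relative errors remain at most $\eps$. \qed
\end{example}

\begin{example}
Consider any separable homogeneous system $g_k(v)\le\delta_k$ $(1\le k\le\ell)$, $\|v\|^2\le1$, whose matrices and numbers $\delta_k$ have norm at most $1/3$. Add a block $z\in\R^2$, and minimize $-z_2^2$ subject to
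\[
z_1^2=1,\quad z_1z_2=0,\quad z_2^2\le1,\quad\|v\|^2\le1,\quad g_k(v)-z_2^2\le\delta_k\ \ (1\le k\le\ell).
\]
Here $m=\ell+4$. At every optimal solution of the SDPR, the new block equals $I$ and the last $\ell$ residuals are at least $1/3$. So at least $m-3$ blocks and residuals are nonzero there.

However, for $\eps\le1/2$, every $\eps$-feasible point has $z_2^2\le\eps$, and thus solves the given system to within $2\eps$. Such systems encode the independent set problem with an inverse-polynomial tolerance and blocks of size two: the equations $\|v^q\|^2=1/\hq$ and $v^q_1v^q_2=0$ make $\hq(v^q_1)^2$ a binary variable. Hence, unless $\mathrm{NP}=\mathrm{RP}$, a count at optimal solutions alone does not yield an approximation scheme.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}

We have shown that the constraint counts of \cite{HP,KKA} mark the point at which separable homogeneous QCQPs become NP-hard. One more constraint suffices, even when the blocks have size two and the interference between them is arbitrarily weak. The count nevertheless remains informative beyond this point. After a random perturbation, all but $r$ blocks can be recovered by convex optimization, and this leads to an approximation scheme for every fixed $r$.

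Three questions remain open. We do not know whether Theorem~\ref{thm:scheme} holds under (A$_r$) with a margin when the blocks are large and there is no interference structure. We do not know whether the algorithm can be made deterministic. Finally, the running time is polynomial in $1/\rho$, or in $\kappa$ for beamforming, and it would be of interest to reduce this dependence to a logarithmic one.

\end{document}
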